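# The termination threshold of Huber smoothing for random linear inequalities

Claude

*Autonomous unpublished manuscript*

Smoothing methods for the ℓ₁ solution of an inconsistent system of linear inequalities become exact once the smoothing parameter falls below a threshold $\gamma_0$. This threshold is determined for $m$ inequalities in $n$ unknowns with independent standard normal data, as $n\to\infty$ and $m/n\to\alpha\in(2,\infty]$. For every smoothing function that is strictly convex on a bounded interval and linear on either side of it, $m\sqrt n\,\gamma_0$ converges in distribution to an explicit multiple of the product of an exponential variable and an independent $\chi_3$ variable. Under a common curvature bound, the limit is stochastically largest for a shifted Huber function, whose shift is given in closed form. The centred Huber function is the optimal one for $\alpha=\infty$, where it doubles the threshold of the unshifted function. The analysis rests on an exact formula for the joint density of the optimal residuals and multipliers.

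## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have rows $a_1,\dots,a_m$, let $b\in\mathbb R^m$, and put $r(x)=Ax-b$. An ℓ₁ solution of the system $Ax\le b$ solves

**[P]**
$$\min_x\ G(x)=\sum_{i=1}^m r_i(x)_+ .$$

Pınar & Chen (1999), building on Madsen & Nielsen (1993), replace the plus function by a Huber function $p$ that is quadratic on the window $[0,\gamma]$. They reduce $\gamma$ until a linear extrapolation to $\gamma=0$ gives a certified solution of **P**. At the suggestion of a referee they also tested a function $q$ whose window is centred at the origin, and it performed better on inconsistent systems. They further observed that the final value of $\gamma$ was usually moderate but occasionally very small. Neither observation was explained. We therefore ask how far $\gamma$ must typically be reduced, and which smoothing function allows the earliest stop.

The existence of a positive threshold $\gamma_0$ goes back to Mangasarian & Meyer (1979); see also Friedlander & Tseng (2007). For quadratic regularization, González-Sanz & Nutz (2024) express it as an extremum over the vertices of the feasible polytope. The closest work is the average-case analysis of Friedlander *et al* (2025). They bound the probability of exactness for a fixed polytope and a Gaussian cost vector, and find the order $1/m$ for the threshold on the $m$-dimensional cube. We know of no earlier limit law for a program with random constraints, and of no result identifying the regularizer with the best threshold.

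Throughout, $m>n\ge2$ and **the entries of $A$ and $b$ are independent standard normal variables**. The smoothing functions, defined in Section 2, have a bounded window. As $n\to\infty$ and $m/n\to\alpha\in(2,\infty]$, we obtain the following.

1. The threshold has order $1/(m\sqrt n)$ and an explicit, non-degenerate limit law. The smoothing function enters only through a scale factor.
2. Among all these functions with a given curvature bound, a shifted Huber function gives the stochastically largest limit. For $\alpha=\infty$ it is $q$.
3. At equal curvature, $q$ has a larger limiting threshold than $p$ for all $\alpha\ge2+2\cdot10^{-6}$, and a smaller one for $2<\alpha\le2+10^{-6}$.

The restriction on $\alpha$ is natural. By Wendel (1962), $m$ independent standard normal vectors in $\mathbb R^l$ lie in a common half-space through the origin with probability $2^{1-m}\sum_{j<l}\binom{m-1}{j}$. Applying this to the rows of $[A,b]$ and of $A$ shows that, with probability tending to one, the system is inconsistent if $\alpha>2$ and consistent if $\alpha<2$.

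Our main tool is an exact density for the solution of **P**. First-order descriptions of the residuals of high-dimensional M-estimators as proximal images of Gaussian variables are known (El Karoui *et al* (2013), Donoho & Montanari (2016), Bellec & Shen (2022)). The density is a finite-sample counterpart of these descriptions. It comes from a change of variables of Kac–Rice type, a method that Maillard *et al* (2020) and Asgari *et al* (2025) apply to smooth losses on the exponential scale. The idea of conditioning on the optimal basis appears already in Koenker & Bassett (1978).

Section 2 expresses the threshold through the optimal basis. Section 3 derives the density, and Section 4 proves the limit law. Section 5 compares smoothing functions.

## 2. The smoothed problem and its threshold

We write $\|\cdot\|$ for the Euclidean norm, $e$ for the vector of ones, and $\varphi,\Phi$ for the standard normal density and distribution function. The standard normal density on $\mathbb R^l$ is $\varphi_l$. The dual of **P** is

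**[D]**
$$\text{minimize } b^Ty\quad\text{s.t.}\quad A^Ty=0,\quad 0\le y\le e.$$

A point $x$ and a feasible $y$ are both optimal exactly when $y_i=0$ wherever $r_i(x)<0$ and $y_i=1$ wherever $r_i(x)>0$ (Pınar & Chen (1999), Theorem 1).

**LEMMA 1** Almost surely, the system is inconsistent if and only if there are $x$, $y$ and a partition $(B,S,Z)$ of the rows, with $|B|=n$ and $S\ne\emptyset$, such that $r=r(x)$ satisfies
$$A^Ty=0,\qquad r_B=0,\ \ 0<y_B<e,\qquad r_S>0,\ \ y_S=e,\qquad r_Z<0,\ \ y_Z=0. \tag{1}$$
In that case $x$ and $y$ are the unique solutions of **P** and **D**.

*Proof.* Almost surely any $n$ rows of $A$ are independent, and no $n+1$ residuals vanish together. Hence $G$ has a minimizer with exactly $n$ zero residuals. This defines the partition, and inconsistency gives $S\ne\emptyset$. Complementarity forces $y_B=-A_B^{-T}A_S^Te$, and almost surely no vector of this form has a coordinate equal to 0 or 1. Conversely, (1) implies optimality and $G(x)>0$. Complementarity with this pair then determines every primal and every dual solution. □

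From now on $x,y,r$ refer to (1), and all statements concern the event of inconsistency. We put $N=S\cup Z$, $k=|S|$, and $\sigma_i=\operatorname{sign}r_i$ for $i\in N$.

A *smoothing function* is a convex $C^1$ function $\psi$ whose derivative increases strictly from 0 to 1 on a bounded interval, the *window*, and is constant on either side of it. The inverse $u$ of $\psi'$ on the window is continuous and strictly increasing on $[0,1]$. We apply $u$ to vectors componentwise. The smoothed problem is to minimize
$$G_\gamma(x')=\sum_i\gamma\,\psi\big(r_i(x')/\gamma\big).$$
The *shifted Huber function* with shift $\theta$ is given by $u(z)=z-\theta$. In the notation of Pınar and Chen, $\theta=0$ gives $p(\cdot,\gamma)$ and $\theta=\frac12$ gives $q(\cdot,\gamma/2)$. These two have the same curvature.

If $x_\gamma$ minimizes $G_\gamma$, then $y_\gamma=\psi'(r(x_\gamma)/\gamma)$ is feasible for **D**. It does not depend on the choice of minimizer, because each term of $G_\gamma$ is affine on a segment joining two minimizers. Define
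$$d=A_B^{-1}u(y_B),\qquad \delta_i=\big(\sigma_i(u(y_i)-a_id)\big)_+\quad(i\in N),\qquad \frac1{\gamma_0}=\max_{i\in N}\frac{\delta_i}{|r_i|}.\tag{2}$$

**LEMMA 2** The function $G_\gamma$ has a minimizer with $y_\gamma=y$ if and only if $\gamma\le\gamma_0$. The minimizer is then unique and equals $x+\gamma d$.

*Proof.* A point $x'$ with $\psi'(r(x')/\gamma)=y$ is stationary, since $A^Ty=0$. On $B$ this equation says that $x'=x+\gamma d$. On $S$ it says that $r_i+\gamma a_id\ge\gamma u(1)$, and on $Z$ that $r_i+\gamma a_id\le\gamma u(0)$. These inequalities amount to $|r_i|\ge\gamma\delta_i$ for all $i\in N$. □

Thus extrapolation recovers $x$ when $\gamma<\gamma_0$. When $\gamma>\gamma_0$, no stopping test based on complementarity with $y_\gamma$ can succeed.

## 3. The distribution of the ℓ₁ solution

We encode the solution by
$$\rho=\|x\|,\qquad \tau=\sqrt{1+\rho^2},\qquad t=\frac{\sqrt n\,\rho}{\tau\|y\|},\qquad \zeta=ty+\frac r\tau .$$
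Conversely, $(\zeta,t)$ determines $y_i=\min\{(\zeta_i/t)_+,1\}$, the partition, and
$$w=\frac r\tau=\zeta-ty,\qquad \eta=\frac{t^2\|y\|^2}n,\qquad H=\frac{t\,w^Ty}n,\qquad \tau=(1-\eta)^{-1/2},\qquad\rho=\tau\sqrt\eta .$$
Let $\Omega$ be the set of pairs $(\zeta,t)$ such that exactly $n$ coordinates of $\zeta$ lie in $(0,t)$, at least one exceeds $t$, and $\eta<1$.

### 3.1 An exact density

**THEOREM 1** On the event of inconsistency, $(\zeta,t)$ has the distribution $R\,\varphi_m(\zeta)\,d\zeta\,dt/t$ on $\Omega$, where
$$R=C_n\,\tau\,\frac{k+\tau^2H^2\|y_B\|^2}{\|y\|^2}\,\exp\Big(-\frac n2\tau^2(H+\eta-1)^2\Big),\qquad C_n=\frac{2^{1-n/2}\,n!\,\exp(n/2)}{n^{n/2}\,\Gamma(n/2)} .$$

*Proof.* Fix the partition and an index $j\in S$. Replace the variable $a_j$ by $y_B$ through $A^Ty=0$, and replace $b$ by $(x,r_N)$ through $b=Ax-r$. Each substitution has Jacobian $|\det A_B|$. By Lemma 1, the partition occurs exactly when $y_B$ and $r_N$ satisfy the inequalities in (1).

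Let $\Pi=I-yy^T/\|y\|^2$, and let $\nu_y$ be the law of an $m\times n$ matrix with independent $\mathcal N(0,\Pi)$ columns. The normal vector $A^Ty$, for fixed $y$, has density $(2\pi\|y\|^2)^{-n/2}$ at zero. Since $y_j=1$, the joint law of $(A,y_B,x,r_N)$ is therefore
$$(2\pi\|y\|^2)^{-n/2}(\det A_B)^2\,\varphi_m(Ax-r)\,\nu_y(dA)\,dy_B\,dx\,dr_N.\tag{3}$$

Rotate $\mathbb R^n$ so that $x$ lies on the first positive axis, and write $A=[g,A']$. Then $Ax=\rho g$. When $g\sim\mathcal N(0,\Pi)$, the factor $\varphi_m(\rho g-r)$ splits into the $\mathcal N(0,I+\rho^2\Pi)$ density of $r$ and the conditional law
$$g\sim\mathcal N\big(\rho\Pi r/\tau^2,\ \Pi/\tau^2\big).\tag{4}$$
The former equals
$$(2\pi)^{-m/2}\tau^{1-m}\exp\big(-\tfrac12\|w\|^2-\tfrac n2\tau^2H^2\big)=\tau^{1-m}\varphi_m(\zeta)\exp\big(\tfrac n2-\tfrac n2\tau^2(H+\eta-1)^2\big),\tag{5}$$
where we used $\|w\|^2=\|\zeta\|^2-2nH-n\eta$.

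It remains to average $(\det A_B)^2$. The block $\Sigma=\Pi_{BB}$ satisfies
$$\det\Sigma=k/\|y\|^2,\qquad \Sigma^{-1}=I+y_By_B^T/k .$$
Write $\Sigma^{-1/2}A_B=[h,J]$. Then $J$ is a standard normal $n\times(n-1)$ matrix independent of $g$. By (4),
$$h=-c\tilde y+\xi_0/\tau,\qquad \tilde y=\Sigma^{-1/2}y_B,\qquad c=tH/\sqrt\eta,\tag{6}$$
with $\xi_0$ standard normal. Let the columns of $Q$ be an orthonormal basis of $h^\perp$, chosen as a measurable function of $h$, and put $J_1=Q^TJ$. Then
$$(\det A_B)^2=\det\Sigma\cdot\|h\|^2(\det J_1)^2.\tag{7}$$
We have $\mathbb E(\det J_1)^2=(n-1)!$ and $\mathbb E\|h\|^2=n/\tau^2+nH^2\|y_B\|^2/k$. Hence (7) has mean
$$n!\,\tau^{-2}\big(k+\tau^2H^2\|y_B\|^2\big)/\|y\|^2.\tag{8}$$

Integration over the direction of $x$ gives the factor $2\pi^{n/2}\rho^{n-1}d\rho/\Gamma(n/2)$. Now substitute successively
$$dr_N=\tau^{m-n}dw_N,\qquad \rho^{n-1}d\rho=\tau^{n+2}\eta^{n/2}\,dt/t,\qquad dy_B\,dw_N=t^{-n}d\zeta .$$
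Multiply these factors by (5), (8) and $(2\pi\|y\|^2)^{-n/2}$, and use $\eta^{n/2}=t^n\|y\|^nn^{-n/2}$. This gives the formula on the part of $\Omega$ belonging to the partition. These parts are disjoint and cover $\Omega$ up to a null set. □

The proof also gives the conditional law of $A$. Let $\Pi_N$ be the orthogonal projection of $\mathbb R^N$ onto $y_N^\perp$, and put $\omega=J^Th/\|h\|$.

**COROLLARY 1** Given $x$, $y$ and $r$, the objects $g$, $J_1$, $\omega$ and $\Pi_NA'_N$ are independent. The law of $g$ is (4) reweighted by $\|h\|^2$. The law of $J_1$ is the standard normal law reweighted by $(\det J_1)^2$. The vector $\omega$ is standard normal, and $\Pi_NA'_N$ has independent $\mathcal N(0,\Pi_N)$ columns.

*Proof.* Without the weight $(\det A_B)^2$, the four objects are independent and normal. For the last one, note that the range of $\Pi_N$, viewed in $\mathbb R^m$, lies in $y^\perp$ and is orthogonal to $\mathbb R^B$. The weight factorizes by (7). □

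### 3.2 Large systems

From here on $n\to\infty$ and $m/n\to\alpha\in(2,\infty]$. Define $s\ge0$ by
$$\Phi(s)=\tfrac12+\tfrac1\alpha .$$
Let $Y$ have the density $f$ on $[0,1]$ that is proportional to $\exp(-s^2z^2/2)$, and put $\mu_j=\mathbb EY^j$. Integration by parts gives
$$s^2\mu_1=f(0)-f(1),\qquad s^2\mu_2=1-f(1).\tag{9}$$
Put
$$\eta_\alpha=1-\alpha s\,\{\varphi(s)-s\Phi(-s)\},\qquad\tau_\alpha=(1-\eta_\alpha)^{-1/2}.$$
When $\alpha=\infty$ we have $s=0$, and we read $\alpha s$ as $\sqrt{2\pi}$, so that $\eta_\infty=0$. For finite $\alpha$ and a standard normal $X$, the expression in braces is $\mathbb E(X-s)_+>0$, and
$$\eta_\alpha=\alpha\,\mathbb E\min\{X_+,s\}^2=s^2\big(\mu_2+\alpha\Phi(-s)\big)\in(0,1).\tag{10}$$

**LEMMA 3** If a sequence of sets in $\mathbb R^m$ has standard normal measure tending to zero, then the probability that $\zeta$ lies in these sets tends to zero.

*Proof.* Let $t_-$ and $t_+$ be the $n$th and $(n+1)$st smallest positive coordinates of $\zeta$, with $t_+=\infty$ if there are fewer than $n+1$. On $\Omega$ we have $t_-<t<t_+<\infty$ up to a null set.

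Stirling's formula gives $C_n\sim\sqrt2\,n$. Since $\tau\ge1$,
$$(1+\tau^2H^2)\exp\big(-\tfrac n2(\tau H-1/\tau)^2\big)\le5 .$$
Hence the density $L$ of $\zeta$ with respect to the standard normal law satisfies, for an absolute constant $C$,
$$L\le Cn\int_{t_-}^{t_+}\tau\,\mathbf 1_{\{\eta<1\}}\,\frac{dt}t ,$$
and it vanishes when $t_+=\infty$. In the rest of the proof, probabilities and expectations refer to the standard normal law.

On $(t_-,t_+)$ we have $d\eta=2kt\,dt/n$. Where $\eta\ge\frac12$ we also have $t^2\ge n/(2m)$, so that $dt/t\le m\,d\eta$. It follows that
$$L\le Cn\big(\sqrt2\log(t_+/t_-)+2m\big).$$
As $\log(t_+/t_-)\le2\max_i\big|\log|\zeta_i|\big|$, this gives $\mathbb EL^2=O(m^4)$.

For finite $\alpha$, use (10) to choose constants $T>s$ and $\eta'<1$ with $\alpha\,\mathbb E\min\{X_+,T\}^2<\eta'$. For $\alpha=\infty$, take $T=\sqrt{n/(2m)}$ and $\eta'=\frac12$. Let $F$ be the event that
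$$t_+\le T\qquad\text{and}\qquad\sum_i\min\{(\zeta_i)_+,T\}^2\le\eta'n .$$
The second condition is automatic when $\alpha=\infty$. In both cases Chernoff's bound gives $\Pr(F^c)\le2\exp(-c_0\sqrt{mn})$ for some $c_0>0$ and all large $n$. By the Cauchy–Schwarz inequality, $\mathbb E[L;F^c]\to0$.

On $F$ we have $\eta\le\eta'$, and so $L\le C'n\log(t_+/t_-)$. Given $t_+$, the $n$ smaller positive coordinates are independent with distribution function $\Phi_0(\cdot)/\Phi_0(t_+)$, where $\Phi_0=\Phi-\frac12$. For $0<z\le T$ we have $z\Phi_0'(z)/\Phi_0(z)\ge\exp(-T^2/2)$. Therefore, when $t_+\le T$,
$$\Pr\big(n\log(t_+/t_-)>z\mid t_+\big)\le\exp\big(-z\exp(-T^2/2)\big).$$
Thus $\mathbb E[L^2;F]=O(1)$, and a second use of the Cauchy–Schwarz inequality completes the proof. □

**LEMMA 4** In probability,
$$t\to s,\qquad k/m\to\Phi(-s),\qquad\eta\to\eta_\alpha,\qquad H\to1-\eta_\alpha,\qquad\|\zeta\|^2/m\to1,$$
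and the empirical distribution of $y_B$ converges weakly to the law of $Y$.

*Proof.* By Lemma 3 it suffices to prove these limits for a standard normal $\zeta$, uniformly over $t\in(t_-,t_+)$. The law of large numbers gives $t_\pm\to s$ and $mt_\pm/n\to\alpha s$. The conditional independence noted in the preceding proof gives the limit for $y_B=\zeta_B/t$. The other limits follow from the law of large numbers and the formulas
$$\eta=\frac1n\sum_i\min\{(\zeta_i)_+,t\}^2,\qquad H=\frac{mt}n\cdot\frac1m\sum_i(\zeta_i-t)_+ .$$
For $\alpha=\infty$, use $\eta\le mt^2/n\to0$. □

## 4. Behaviour of the threshold for large systems

By (9), $1-s^2\mu_2>0$. Define
$$\Lambda=\frac{s^2}{1-s^2\mu_2},\qquad v(u)^2=\mathbb E\,u(Y)^2+\Lambda\big(\mathbb E\,Yu(Y)\big)^2,\qquad K_\alpha=\frac{2\pi\tau_\alpha}{1+\exp(-s^2/2)} .$$

**THEOREM 2** Fix a smoothing function, and let $n\to\infty$ with $m/n\to\alpha\in(2,\infty]$. Then, in distribution,
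$$m\sqrt n\,\gamma_0\ \longrightarrow\ \frac{K_\alpha}{v(u)}\,\chi_3\,\mathcal E .$$
Here $\chi_3$ is the length of a standard normal vector in $\mathbb R^3$, and $\mathcal E$ is an independent exponential variable of mean one.

*Proof.* We use the rotated coordinates of Section 3.1 and write $d=(d_1,d')$. The rotation changes neither $Ax$ nor $Ad$.

Call the *reference law* the one obtained from Corollary 1 by omitting the weight $\|h\|^2$. A normal vector $h$ satisfies $\mathbb E\|h\|^4\le3(\mathbb E\|h\|^2)^2$, so the density of the true law with respect to the reference law has second moment at most 3. Limits in probability and $O_P$ bounds for functions of $(\zeta,t,g)$ may therefore be proved under the reference law.

*Step 1. A product formula.* Condition on the partition, on $A$ and on $b_B$. These determine $x$, $y$, $d$ and $\delta$. The remaining $b_i$ are independent standard normal variables, conditioned on $\sigma_i(a_ix-b_i)>0$. By (2), the conditional probability that $\gamma_0\ge\gamma$ is
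$$\prod_{i\in N}\frac{\Phi(\sigma_ia_ix-\gamma\delta_i)}{\Phi(\sigma_ia_ix)}=\exp\Big(-\gamma\sum_{i\in N}\delta_iM_i+O\big(\gamma^2\|\delta\|^2\big)\Big).\tag{11}$$
Here $M=\varphi/\Phi$ and $M_i=M(\sigma_ia_ix)$. The error term has an absolute constant, because $-1<M'<0$. We now find the limit in distribution of (11).

*Step 2. The length of $d$.* Put $\tilde u=\Sigma^{-1/2}u(y_B)$. The equation for $d$ reads $d_1h+Jd'=\tilde u$, that is,
$$J_1d'=Q^T\tilde u,\qquad d_1\|h\|=h^T\tilde u/\|h\|-\omega^Td'.\tag{12}$$
By Corollary 1, $J_1J_1^T$ has the Wishart law of dimension $n-1$ with $n+1$ degrees of freedom. Indeed, reweighting a Wishart density by the determinant adds two degrees of freedom.

If $W$ is a standard Wishart matrix of dimension $l$ with $l'$ degrees of freedom, and $z\ne0$ is fixed, then $\|z\|^2/z^TW^{-1}z$ has the $\chi^2_{l'-l+1}$ law (Muirhead (1982), Theorem 3.2.12). Consequently
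$$\|d'\|=\|Q^T\tilde u\|/\chi,$$
where $\chi$ has exactly the $\chi_3$ law.

Set $\mu=\|y_B\|^2/n$, $\kappa=k/n$ and $\beta=y_B^Tu(y_B)/n$. Then $\eta=t^2(\mu+\kappa)$ and $c^2=H^2/(\mu+\kappa)$. The formula for $\Sigma^{-1}$ gives
$$\frac{\|\tilde u\|^2}n=\frac{\|u(y_B)\|^2}n+\frac{\beta^2}\kappa,\qquad\frac{\|c\tilde y\|^2}n=\frac{\mu H^2}\kappa,\qquad\Big(\frac{c\,\tilde y^T\tilde u}n\Big)^2=\frac{\beta^2H^2(\mu+\kappa)}{\kappa^2}.$$
By Lemma 4 all three are $O_P(1)$. Hence (6) yields
$$\frac{\|h\|^2}n=\frac{\mu H^2}\kappa+1-\eta+o_P(1),\qquad \frac{h^T\tilde u}n=-\frac{c\,\tilde y^T\tilde u}n+o_P(1).$$
Since $\|Q^T\tilde u\|^2=\|\tilde u\|^2-(h^T\tilde u)^2/\|h\|^2$, we obtain
$$\frac{\|Q^T\tilde u\|^2}n=\frac{\|u(y_B)\|^2}n+\beta^2\,\frac{1-\eta-H^2}{\mu H^2+(1-\eta)\kappa}+o_P(1).$$

The last fraction tends to $\Lambda$. For finite $\alpha$, this follows from $H\to1-\eta_\alpha$ and $\kappa\to\eta_\alpha/s^2-\mu_2$. For $\alpha=\infty$, it follows from $\kappa\to\infty$ and $\Lambda=0$. Therefore
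$$\|d'\|/\sqrt n=\big(v(u)+o_P(1)\big)/\chi .\tag{13}$$
As $\omega$ is independent of $d'$, the second equation in (12) gives $d_1=O_P(1)$.

*Step 3. The weights $M_i$.* Under the reference law, (4) can be written as
$$Ax=\rho g=\eta\tau\zeta-\tau t(\eta+H)y+\sqrt\eta\,\Pi\xi,$$
with $\xi$ standard normal and independent of $(\zeta,t)$. Formula (4) also gives $\|g\|=O_P(\sqrt m)$.

Put $V=\eta_\alpha\tau_\alpha\zeta+\sqrt{\eta_\alpha}\,\xi$. By Lemma 4,
$$\|Ax-V+\tau_\alpha s\,y\|=o_P(\sqrt m).$$
Since $M$ is Lipschitz, it follows that $\sum_NM_i^2=O_P(m)$. The conditions $\zeta_i>t$ and $\zeta_i>s$ differ for only $o_P(m)$ indices, and so
$$\frac1m\sum_{i\in N}M_i=\frac1m\sum_{\zeta_i<0}M(-V_i)+\frac1m\sum_{\zeta_i>s}M(V_i-\tau_\alpha s)+o_P(1).$$

Lemma 3 extends to the pair $(\zeta,\xi)$ by independence. We may therefore evaluate the limit as if all the coordinates of $\zeta$ and $\xi$ were independent standard normal variables. In that model $V_i\sim\mathcal N(0,\tau_\alpha^2-1)$, and given $V_i$ we have $\tau_\alpha\zeta_i\sim\mathcal N(V_i,1)$. The conditional probabilities of $\zeta_i<0$ and $\zeta_i>s$ are $\Phi(-V_i)$ and $\Phi(V_i-\tau_\alpha s)$, and these cancel the denominators of $M$. Thus, in probability,
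$$\frac1m\sum_{i\in N}M_i\ \to\ \mathbb E\varphi(V_1)+\mathbb E\varphi(V_1-\tau_\alpha s)=\frac{\varphi(0)+\varphi(s)}{\tau_\alpha}.\tag{14}$$

*Step 4. The vector $\delta$.* By Corollary 1 we can write $\Pi_NA'_Nd'=\|d'\|\,\Pi_N\xi'$. Here $\xi'$ is standard normal in $\mathbb R^N$ and, given the partition, independent of $(\zeta,t,g,d')$.

Since $A^Ty=0$, we have $y_N^TA_Nd=-n\beta$. The component of $A_Nd$ along $y_N$ therefore has length $n|\beta|/\sqrt k=O_P(\sqrt m)$. Moreover $\|d_1g\|=O_P(\sqrt m)$ and $\|\xi'-\Pi_N\xi'\|=O_P(1)$. Hence
$$\big\|A_Nd-\|d'\|\xi'\big\|=O_P(\sqrt m).$$
As $u$ is bounded, $\delta$ lies within distance $O_P(\sqrt m)$ of the vector with entries $\|d'\|(-\sigma_i\xi'_i)_+$. It follows that $\|\delta\|^2=O_P(mn)$. The Cauchy–Schwarz and Chebyshev inequalities then give
$$\sum_{i\in N}\delta_iM_i=\|d'\|\Big(\varphi(0)\sum_{i\in N}M_i+O_P(\sqrt m)\Big)+O_P(m).$$

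Now take $\gamma=z/(m\sqrt n)$ with $z>0$ fixed. The error term in (11) tends to zero in probability. By (13) and (14), the expression (11) converges in distribution to $\exp\big(-z\,v(u)/(K_\alpha\chi_3)\big)$. It is bounded by one, so its expectation converges as well. The limit of the expectation is $\Pr\big(K_\alpha\chi_3\mathcal E/v(u)\ge z\big)$. □

The limit variable has a positive density at zero, so a threshold far below the typical one is not very rare. Notice also that $\gamma_0$ is unchanged when $A$ is multiplied on the right by an invertible matrix. Theorem 2 therefore holds for independent centred normal rows of $A$ with any common nonsingular covariance, however ill-conditioned.

## 5. The choice of smoothing function

Multiplying $u$ by a constant only rescales $\gamma$, so a comparison needs a normalization. We require $\psi'$ to be 1-Lipschitz, as it is for the shifted Huber functions. Equivalently, $u(z)-z$ is nondecreasing. By Theorem 2, a smaller value of $v(u)$ means a stochastically larger limiting threshold.

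**THEOREM 3** Let $\alpha\in(2,\infty]$. Among smoothing functions with 1-Lipschitz derivative, $v(u)$ has the unique minimizer $u_*(z)=z-\theta_*$, where
$$\theta_*=\frac{\mu_1}{1-s^2\operatorname{Var}Y},\qquad v(u_*)^2=\frac{\operatorname{Var}Y}{1-s^2\operatorname{Var}Y}.$$
For the Huber function with shift $\theta$,
$$v^2=v(u_*)^2+(1+\Lambda\mu_1^2)(\theta-\theta_*)^2.\tag{15}$$

*Proof.* Let $\langle\cdot,\cdot\rangle$ be the inner product with norm $v$. For every continuous function $\lambda$ on $[0,1]$,
$$\langle u_*,\lambda\rangle=\mathbb E\,\ell(Y)\lambda(Y),\qquad \ell(z)=z-\theta_*+\Lambda(\mu_2-\theta_*\mu_1)z .$$
By the definition of $\Lambda$, we have $\theta_*=\mu_1(1+\Lambda\mu_2)/(1+\Lambda\mu_1^2)$, which says that $\mathbb E\,\ell(Y)=0$. Since $\ell$ is affine and $\ell(0)=-\theta_*$, it follows that $\ell(z)=\theta_*(z-\mu_1)/\mu_1$. Hence
$$\langle u_*,\lambda\rangle=\frac{\theta_*}{\mu_1}\operatorname{Cov}\big(Y,\lambda(Y)\big).$$
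Every admissible $u$ has the form $u_*+\lambda$ with $\lambda$ nondecreasing. The covariance is then nonnegative, so $v(u)^2\ge v(u_*)^2+v(\lambda)^2$. Taking $\lambda=u_*$ in the last display gives the value of $v(u_*)^2$. Taking $\lambda$ constant gives (15). □

**COROLLARY 2** Compare $p$ and $q$ at equal curvature.

(i) For $\alpha=\infty$ the function $q$ is optimal. The limits of $m\sqrt n\,\gamma_0$ are $\sqrt3\,\pi\chi_3\mathcal E$ for $p$ and $2\sqrt3\,\pi\chi_3\mathcal E$ for $q$.

(ii) The limiting threshold is stochastically larger for $q$ if $\alpha\ge2+2\cdot10^{-6}$, and for $p$ if $2<\alpha\le2+10^{-6}$.

*Proof.* For $\alpha=\infty$, the variable $Y$ is uniform, $\Lambda=0$ and $K_\alpha=\pi$. This gives (i).

Now let $\alpha$ be finite. By (15), $q$ is better when $1/\theta_*<4$, and $p$ is better when $1/\theta_*>4$. From (9),
$$\frac1{\theta_*}=\frac{s^2}{\exp(s^2/2)-1}+s^2\mu_1 .$$
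Since $s\mu_1=\mathbb E[X\mid0<X<s]$ for a standard normal $X$,
$$\big(1-\exp(-s^2/2)\big)\,s\sqrt{2/\pi}<s^2\mu_1<s\sqrt{2/\pi}.$$

The first term of $1/\theta_*$ decreases in $s$. On $(0,2.5]$, $[2.5,4.5]$ and $[4.5,5]$ it is less than $2$, $0.29$ and $0.001$ respectively. On the same intervals the second term is less than $1.995$, $3.6$ and $3.99$. So $1/\theta_*<4$ for $s\le5$. For $s\ge5.02$ the second term alone exceeds 4.

Finally, $\Phi(-s)=(\alpha-2)/(2\alpha)$, while $\Phi(-5)<2.9\cdot10^{-7}$ and $\Phi(-5.02)>2.5\cdot10^{-7}$. This proves (ii). □

The following rounded values come from evaluating the formulas above. The gain is the ratio of the limiting scale for $q$ to that for $p$.

| $\alpha$ | 2.01 | 2.1 | 2.5 | 3 | $\infty$ |
|---|---|---|---|---|---|
| optimal shift $\theta_*$ | 0.42 | 0.48 | 0.499 | 0.4997 | 1/2 |
| gain of $q$ over $p$ | 4.2 | 3.1 | 2.3 | 2.2 | 2 |

The centred window is thus nearly optimal unless the system is close to being consistent. This agrees in direction with the experiments of Pınar and Chen, although their test problems were generated differently. Our results concern the threshold only and do not bound the number of Newton steps. Non-Gaussian data and the critical case $\alpha=2$ remain open.
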